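# Nonconvex Gradient-Based Meta-Learning with Meta-Gradients in $K^{7/8}$ Parallel Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based meta-learning differentiates through $K$ steps of gradient descent (GD), which takes a chain of $K$ dependent Hessian-vector products (HVPs). The recent binomial estimator shortens this chain by running HVPs in parallel. At a fixed learning rate, however, it still needs order $K$ rounds, and its error bound for nonconvex losses is exponential in $K$. This paper determines what can be achieved without convexity. Consider any loss that is bounded below and has Lipschitz gradient and Hessian, and perturb GD by polynomially small Gaussian noise. We prove that, with high probability, the meta-gradient grows at most like $\exp(\tilde O(K^{3/4}))$. It can be computed to exponentially small error in $\tilde O(K^{7/8})$ parallel rounds, including the adaptation steps themselves. Both exponents are optimal. The round lower bound holds for every randomized estimator with polynomially many queries, even one that is given the entire GD trajectory. Without the perturbation, order $K$ rounds are necessary.

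## 1 Introduction

Meta-learning uses related tasks to learn a prior from which a new task can be solved with little data. In model-agnostic meta-learning (MAML), the prior is an initialization, and each task adapts it by $K$ steps of GD (Finn et al., 2017). Training the prior requires the meta-gradient, which backpropagation obtains from $K$ consecutive HVPs. Truncating this chain saves time but discards the early adaptation steps (Shaban et al., 2019).

Zhang et al. (2026a) proposed to spend parallel computation instead. Their BinomMAML collects all terms of degree at most $L$ in the Hessians using $L$ rounds of parallel HVPs. They bound its error for smooth losses, and improve the bound under global or local convexity. For general smooth losses their bound is attained when every Hessian is a negative multiple of the identity. The meta-gradient then grows exponentially with $K$.

This leaves the nonconvex case, which motivates MAML, unresolved. The Hessians in a meta-gradient are not arbitrary matrices: they belong to one loss, at the points that GD visits. How large can their product be, and can it be evaluated in $o(K)$ rounds at a fixed learning rate? We answer both questions up to logarithmic factors.

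- **Growth.** Along slightly perturbed GD, the accumulated negative curvature is $\tilde O(K^{3/4})$. The meta-gradient therefore grows subexponentially (Theorem 3.6).
- **Depth.** An accelerated estimator, SweepMAML, needs $\tilde O(K^{7/8})$ rounds. The same iteration reproduces the GD trajectory itself in that many rounds, even when the trajectory is chaotic (Theorem 3.7).
- **Optimality.** One family of losses attains both exponents, against all randomized estimators (Theorem 4.1). The perturbation cannot be removed (Proposition 4.2).

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|v\|_{\mathbf A}^2=\langle v,\mathbf Av\rangle$. The letters $c,C$ denote positive universal constants that may change between occurrences.

## 2 Preliminaries

### 2.1 Problem statement

It suffices to treat one task, with training loss $\ell$ and validation loss $\ell^{\rm val}$ on $\mathbb R^d$. Adaptation starts at the meta-parameter $\phi_0=\theta$ and runs
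$$\phi_{k+1}=\phi_k-\alpha\nabla\ell(\phi_k)+\xi_k,\qquad k=0,\dots,K-1,\tag{1}$$
with independent perturbations $\xi_k\sim\mathcal N(0,\sigma^2\mathbf I/d)$. Ordinary MAML has $\sigma=0$. Hold the perturbations fixed and put $\mathcal L(\theta)=\ell^{\rm val}(\phi_K)$. With $\mathbf H_k=\nabla^2\ell(\phi_k)$ and $g=\nabla\ell^{\rm val}(\phi_K)$, the meta-gradient is
$$\nabla\mathcal L=(\mathbf I-\alpha\mathbf H_0)\cdots(\mathbf I-\alpha\mathbf H_{K-1})\,g.\tag{2}$$

Throughout, $H$ bounds the Hessian norm and $0<\alpha\le1/H$. We write $\beta=\alpha H$ and $T=\beta K$, and assume $T\ge1$.

A *query* is one value, gradient or HVP of a loss, at any point. An estimator has *depth* $L$ and *width* $P$ if it makes $L$ rounds of at most $P$ simultaneous queries. It may be randomized and may compute arbitrarily between rounds. Arithmetic is exact. Backpropagation has depth $K$ and width one, and BinomMAML has depth $L$ and width $K-L+1$.

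### 2.2 Computational challenges without convexity

BinomMAML needs depth of order $T$ even for $\ell(\phi)=H\|\phi\|^2/2$. Its output is then $\sum_{l\le L}\binom Kl(-\beta)^lg$. For $1\le L\le T/4$, the terms alternate in sign and at least triple in size, so the error is at least $\|g\|$. Analyses of multi-step MAML commonly avoid large $T$ by taking $\alpha$ of order $1/K$ (Ji et al., 2022). Long unrolled computations can also be chaotic, which makes their gradients explode (Metz et al., 2021).

Square-root speedups are known when every factor of (2) is a positive contraction. Chebyshev approximation gives one for powers of a single matrix (Sachdeva & Vishnoi, 2014). Gao & Ji (2026) obtain one for noncommuting factors in a quantum query model. Multigrid in time has been applied to convex GD (Araújo et al., 2026). For general recursions, Gonzalez et al. (2025) connect fast parallel Newton evaluation to a negative Lyapunov exponent. These results do not give sublinear depth for expanding dynamics.

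The closest nonconvex results concern $\epsilon$-stationary points. GD finds one in order $\epsilon^{-2}$ steps. With a Lipschitz Hessian, $\tilde O(\epsilon^{-7/4})$ queries suffice (Carmon et al., 2018), and this exponent is optimal (Zhou, 2026; Zhang et al., 2026b). Our depth has the same exponent at $K=\epsilon^{-2}$. However, those algorithms leave the GD trajectory, on which the meta-gradient depends. Those lower bounds, in turn, say nothing once the trajectory is known.

## 3 Meta-gradient via accelerated sweeps

Section 3.1 develops an iteration on whole trajectories, which pays for negative curvature only through its sum over the steps. Section 3.2 shows that this sum is sublinear. Proofs are in Appendices A and B.

### 3.1 Meta-gradient estimation via sweeps

Both (1) and (2) are recursions of the form $v_{k+1}=v_k-F_k(v_k)$, $0\le k<J\le K$, with $v_0$ known. Keep two guesses $(x_k)$ and $(z_k)$ of the solution, with $x_0=z_0=v_0$. Fix $0<\eta\le1/6$ and $\lambda=7\beta\eta$. A *sweep* sets $z_0^+=v_0$ and
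$$
\begin{aligned}
y_k&=(1-\eta)x_k+\eta z_k,\\
(1+\lambda)z^+_{k+1}&=z_k^+-F_k(y_k)+\lambda z_{k+1},\\
x_k^+&=(1-\eta)x_k+\eta z_k^+.
\end{aligned}\tag{3}
$$
All the values $F_k(y_k)$ are obtained in one round. Sweeps are *causal*: entries with later indices do not affect earlier ones.

The iteration applies Nesterov momentum to the maps $F_k$ and treats the time difference implicitly. This is the splitting idea of Chen & Wei (2023), and accelerating iterations on whole trajectories goes back at least to Lubich (1992). We need the following estimate, which allows a different amount of nonconvexity at each step.

**Proposition 3.1 (contraction of a sweep).** *Suppose that for each $k<J$ there are $0\preceq\mathbf A_k\preceq\beta\mathbf I$ and $\mu_k\in[0,3\beta]$ such that*
$$\|F_k(y)-F_k(v_k)-\mathbf A_k(y-v_k)\|\le\mu_k\|y-v_k\|\quad\text{for all }y.\tag{4}$$
*Put $\kappa_k=5\mu_k+12\beta\eta^2$ and $\mathbf C_k=\frac{(1-\eta)(1+\mu_k)}{\lambda\eta}(\mathbf A_k+2\mu_k\mathbf I)$. Then a sweep multiplies*
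$$V_J=\sum_{k<J}e^{\kappa_{k+1}+\dots+\kappa_{J-1}}\Big(\|z_{k+1}-v_{k+1}\|^2+\|x_k-v_k\|_{\mathbf C_k}^2\Big)$$
*by at most $1-\eta$.*

The sweep does not need to know $\mathbf A_k$ or $\mu_k$. Applying it to (2) gives the estimator.

> **Algorithm 1: SweepMAML's meta-gradient estimation**
>
> **Input:** $\phi_0,\dots,\phi_{K-1}$, $g$, $\alpha$, $H$, and depth $L\ge1$.
>
> 1. Set $\eta=\min\{L/(24T),1/6\}$ and $F_k(y)=\alpha\mathbf H_{K-1-k}\,y$.
> 2. Set $x_0=z_0=g$, and $x_k=z_k=0$ for $1\le k\le K$.
> 3. Perform $L$ sweeps with $J=K$.
>
> **Output:** $\hat\nabla^{\rm Sw}\mathcal L=z_K$.

**Remark 3.2.** A round uses $K$ HVPs, and the arrays occupy $O(Kd)$ space. The middle line of (3) has scalar coefficients, so a prefix scan evaluates it with $O(Kd)$ operations in $O(\log K)$ parallel time.

### 3.2 Error bounds

**Assumption 3.3.** The loss $\ell$ is twice continuously differentiable, and $\|\nabla^2\ell\|\le H$.

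Define the negative curvature at step $k$, and its total, by
$$\nu_k=\alpha\max\{0,-\lambda_{\min}(\mathbf H_k)\},\qquad E=\sum_{k<K}\nu_k .$$
Since $\|\mathbf I-\alpha\mathbf H_k\|\le1+\nu_k$, every partial product in (2) has norm at most $e^E$.

**Theorem 3.4.** *Under Assumption 3.3,*
$$\|\nabla\mathcal L-\hat\nabla^{\rm Sw}\mathcal L\|\le54K^{3/2}\exp\Big(\frac72E-\min\Big\{\frac{L^2}{96T},\frac L{24}\Big\}\Big)\|g\|.$$

Thus depth $\tilde O(\sqrt{T(1+E)})$ suffices. Arbitrary Hessian sequences can have $E=T$. Perturbed GD accumulates much less under the following standard condition, which involves no convexity.

**Assumption 3.5.** The Hessian of $\ell$ is $\rho$-Lipschitz, and $\ell(\theta)-\inf\ell\le\Delta$.

For a failure probability $\delta\in(0,1)$, define
$$S=(\rho^2\Delta)^{1/4}(\alpha K)^{3/4},\qquad\iota=\log\frac{6K^2\sqrt{d\alpha K\Delta}}{\sigma\delta}.$$
Increasing $\rho$ if necessary, we take $S\ge1$.

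**Theorem 3.6 (subexponential growth).** *Let Assumptions 3.3 and 3.5 hold, and let $0<\sigma^2\le\alpha\Delta/(2K+4\log(2/\delta))$. With probability at least $1-\delta$,*
$$E\le25S\iota,\qquad\text{and hence}\qquad\|\nabla\mathcal L\|\le e^{25S\iota}\|g\|.$$

The proof uses the observation of Jin et al. (2017) that the perturbations which keep GD near a saddle form a thin set. GD can therefore collect only logarithmically much negative curvature before it moves. The descent inequality limits how often it can move.

**Theorem 3.7 (sublinear depth).** *Under the conditions of Theorem 3.6, suppose that $S\iota\le T$. With probability at least $1-\delta$, the following hold.*

*(a) Algorithm 1 with $L=\lceil C\sqrt{TS\iota}\,\rceil$ has error at most $e^{-S\iota}\|g\|$.*

*(b) Suppose that $\nabla\ell^{\rm val}$ is $H_{\rm val}$-Lipschitz. An algorithm of depth $O(\sqrt{TS\iota})$ and width $2K$, given only $\theta$, the perturbations and the problem constants, computes every $\phi_k$ within $e^{-S\iota}\sigma$. It also computes $\nabla\mathcal L$ within $e^{-S\iota}(\|g\|+H_{\rm val}\sigma)$.*

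In the original parameters, the depth is of order
$$H^{1/2}\rho^{1/4}\Delta^{1/8}(\alpha K)^{7/8}\sqrt\iota.\tag{5}$$
Fix $\alpha,H,\rho,\Delta$, and let $d$, $1/\sigma$ and $1/\delta$ be polynomial in $K$. Then $S\iota\le T$ for large $K$, and (5) is $O(K^{7/8}\sqrt{\log K})$. Part (b) reproduces the particular trajectory determined by the drawn perturbations.

## 4 Lower bounds

The next theorem matches (5) in every parameter, apart from $\sqrt\iota$. It also matches the exponent in Theorem 3.6, apart from $\iota$.

**Theorem 4.1.** *Let $S_*=\min\{S,T\}\ge C$, $P\ge1$, and $0\le\sigma\le c\sqrt{\alpha\Delta/K^3}$. There are a dimension $d\le(KP)^C$, a point $\theta$, and a random pair $(\ell,\ell^{\rm val})$ with the following properties. The training loss satisfies Assumptions 3.3 and 3.5, and the validation loss is linear with $\|g\|=1$. For every estimator $\hat\nabla\mathcal L$ of width $P$ and depth at most $c\sqrt{TS_*}$, with probability at least $0.9$,*
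$$\|\nabla\mathcal L\|\ge e^{cS_*}\qquad\text{and}\qquad\|\nabla\mathcal L-\hat\nabla\mathcal L\|\ge c\|\nabla\mathcal L\|.$$
*This holds even if the estimator receives $g$, all the $\phi_k$ and all the $\xi_k$ before its first round.*

*Proof (sketch; the full proof is in Appendix C).* One coordinate acts as a clock and activates $n\asymp S_*$ stages in turn. In each stage, a signal diffuses through $m\asymp\sqrt{T/n}$ hidden rotations. A random nonlinear map then preserves the norm of the signal while stretching most tangent directions by about $\sqrt2$. The trajectory reveals each rotation on only a small subspace. The backpropagated vector lies mostly outside these subspaces, so it must cross the $nm$ rotations one round at a time. ∎

When $S\ge T$, the theorem requires depth $\Omega(T)$. Hence neither part of Assumption 3.5 can be dropped. Nor can the perturbation.

**Proposition 4.2.** *Let $\sigma=0$ and $T'=\alpha K\min\{H,(\rho^2\Delta)^{1/3}\}\ge C$. In the setting of Theorem 4.1, there is a random instance on which every estimator of width $P$ and depth at most $cT'$ has error at least $e^{cT'}\|g\|$ with probability at least $0.9$.*

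## 5 Conclusions

For perturbed GD on smooth nonconvex losses, the worst-case logarithmic growth of the meta-gradient is $\tilde\Theta(K^{3/4})$. Its parallel query depth at polynomial width is $\tilde\Theta(K^{7/8})$. Thus convexity is unnecessary for parallelizing either pass of MAML.

These are asymptotic results in exact arithmetic, and we report no numerical tests. As with BinomMAML, the reduction in depth costs additional total work. It remains open how much of that work can be avoided.

## Appendix A: SweepMAML derivation

**Proof of Proposition 3.1.** Write $a_k=x_k-v_k$, $b_k=y_k-v_k$ and $p_k=z_k-v_k$. A superscript $+$ denotes the value after the sweep. By (3) and (4),
$$p^+_{k+1}+\lambda(p^+_{k+1}-p_{k+1})=p_k^+-\mathbf A_kb_k-r_k,\qquad\|r_k\|\le\mu_k\|b_k\|.\tag{6}$$

Drop the index $k$, and let $0\preceq\mathbf A\preceq\mathbf I$. Since $b=(1-\eta)a+\eta p$ and $a^+=(1-\eta)a+\eta p^+$,
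$$2\eta\langle b,\mathbf Ap^+\rangle=\|a^+\|_{\mathbf A}^2-(1-\eta)^2\|a\|_{\mathbf A}^2-\eta^2\|p^+-p\|_{\mathbf A}^2+\eta^2\|p\|_{\mathbf A}^2.$$
Also $\|\mathbf Ab\|^2\le\|b\|_{\mathbf A}^2\le(1-\eta)\|a\|_{\mathbf A}^2+\eta\|p\|_{\mathbf A}^2$. Together these give
$$\|p^+-\mathbf Ab\|^2\le\|p^+\|^2+\eta\|p^+-p\|_{\mathbf A}^2+\eta^{-1}\big[(1-\eta)\|a\|_{\mathbf A}^2-\|a^+\|_{\mathbf A}^2\big].\tag{7}$$

Put $c_k=\|p_k^+\|^2+\lambda\|p_k^+-p_k\|^2$ and $\lambda'=\lambda/(1-\eta)$. The squared norm of the right side of (6) is at most
$$(1+\mu_k)\big(\|p_k^+-\mathbf A_kb_k\|^2+\mu_k\|b_k\|^2\big).$$
Use $\|b_k\|^2\le2\|p_k^+\|^2+2\|p_k^+-b_k\|^2$, and apply (7) with $\mathbf A_k$ and with $\mathbf I$. Since $\eta(\beta+2\mu_k)\le\lambda$, the last display is at most
$$e^{5\mu_k}c_k+\lambda'\big[(1-\eta)\|a_k\|_{\mathbf C_k}^2-\|a_k^+\|_{\mathbf C_k}^2\big].$$

The squared norm of the left side of (6) is at least
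$$c_{k+1}+\lambda\big(\|p_{k+1}^+\|^2-\|p_{k+1}\|^2\big)\ge(1-\lambda'\eta)c_{k+1}+\lambda'\big[\|p_{k+1}^+\|^2-(1-\eta)\|p_{k+1}\|^2\big].$$
Here $\lambda'\eta\le8.4\beta\eta^2<1/4$, so $1-\lambda'\eta\ge e^{-12\beta\eta^2}$. Therefore
$$e^{-12\beta\eta^2}c_{k+1}+\lambda'\big(\|p_{k+1}^+\|^2+\|a_k^+\|_{\mathbf C_k}^2\big)\le e^{5\mu_k}c_k+(1-\eta)\lambda'\big(\|p_{k+1}\|^2+\|a_k\|_{\mathbf C_k}^2\big).$$
Multiply by $e^{\kappa_{k+1}+\dots+\kappa_{J-1}}$ and sum over $k<J$. The terms $c_1,\dots,c_{J-1}$ cancel, while $c_0=0$ and $c_J\ge0$. ∎

We record two consequences of the definition of $V_J$. First, $\|z_k-v_k\|^2\le V_J$ for $k\le J$. Second, let $J<J'$, and suppose that $\|z_{k+1}-v_{k+1}\|$ and $\|x_k-v_k\|$ are at most $\varrho$ for $J\le k<J'$. Since $\mathbf C_k\preceq4\eta^{-2}\mathbf I$,
$$V_J\le V_{J'}\le e^{\kappa_J+\dots+\kappa_{J'-1}}\big(V_J+5K\eta^{-2}\varrho^2\big).\tag{8}$$

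## Appendix B: Error analysis

**Proof of Theorem 3.4.** Condition (4) holds with $\mathbf A_k$ the positive part of $\alpha\mathbf H_{K-1-k}$ and $\mu_k=\nu_{K-1-k}$. We have $v_K=\nabla\mathcal L$ and $\|v_k\|\le e^E\|g\|$. By (8) with $J=0$ and Proposition 3.1, the squared error is at most
$$5K\eta^{-2}\exp(7E+12T\eta^2-\eta L)\|g\|^2.$$
Use $12T\eta^2\le\eta L/2$ and $\eta^{-1}\le24K$, and take square roots. ∎

For the rest of this appendix, put $r=\sqrt{\alpha K\Delta}/S$. Then
$$\alpha\rho r=S/K,\qquad e^\iota\ge6K^2,\qquad r\le\sigma e^\iota.$$
Call a block $\{k,\dots,k'\}\subseteq\{0,\dots,K-1\}$ *calm* if $k'-k\le K/(2S)$ and $\|\phi_i-\phi_k\|\le r$ throughout the block.

**Lemma B.1.** *Under the conditions of Theorem 3.6, with probability at least $1-\delta$:*

*(i) $\sum_{k<K}\|\phi_{k+1}-\phi_k\|\le3Sr$;*

*(ii) every calm block satisfies $(k'-k+1)\nu_k\le4\iota$.*

*Proof.* Write $D_k=\phi_{k+1}-\phi_k$. Smoothness and $\alpha\le1/H$ give
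$$\alpha[\ell(\phi_{k+1})-\ell(\phi_k)]\le\langle\xi_k,D_k\rangle-\tfrac12\|D_k\|^2\le\|\xi_k\|^2-\tfrac14\|D_k\|^2.$$
By Gaussian concentration, with probability at least $1-\delta/2$,
$$\textstyle\sum_k\|\xi_k\|^2\le\sigma^2\big(\sqrt K+\sqrt{2\log(2/\delta)}\big)^2\le\alpha\Delta.$$
Then $\sum_k\|D_k\|^2\le8\alpha\Delta$, and Cauchy–Schwarz proves (i).

For (ii), fix $k,k'$ with $j=k'-k-1\ge1$. Condition on $\phi_k$, and suppose that $j\nu_k>2\iota$. Let $u$ be a unit eigenvector for the least eigenvalue of $\mathbf H_k$. Condition also on all perturbations except the coordinate $\zeta=\langle\xi_k,u\rangle$.

Suppose that two values $\zeta,\zeta'$ both make the block calm. The two trajectories differ by $(\zeta-\zeta')u$ at time $k+1$. Each of the next $j$ steps multiplies the difference by a matrix within $\alpha\rho r=S/K$ of $\mathbf I-\alpha\mathbf H_k$. The product of these matrices differs from $(\mathbf I-\alpha\mathbf H_k)^j$ by at most
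$$(1+\nu_k+S/K)^j-(1+\nu_k)^j\le(e^{1/2}-1)(1+\nu_k)^j.$$
Consequently,
$$2r\ge\tfrac13(1+\nu_k)^j|\zeta-\zeta'|\ge\tfrac13e^\iota|\zeta-\zeta'|.$$
The values of $\zeta$ that make the block calm thus lie in an interval of length $6re^{-\iota}$. Its probability is at most $3r\sqrt d\,e^{-\iota}/\sigma\le\delta/(2K^2)$.

By a union bound, with probability at least $1-\delta/2$ every calm block has $(k'-k-1)\nu_k\le2\iota$. Since $\nu_k\le1\le\iota$, this proves (ii). ∎

**Proof of Theorem 3.6.** Work on the event of Lemma B.1. Partition $\{0,\dots,K-1\}$ from left to right into maximal calm blocks. At most $2S$ blocks end because of the length restriction. By (i), at most $3S$ end because of the distance restriction. Including the last block, there are at most $6S$.

In a block starting at $k$, we have $\nu_i\le\nu_k+S/K$. By (ii), $E\le6S\cdot4\iota+S\le25S\iota$. ∎

**Proof of Theorem 3.7.** Work on the same event. Part (a) follows from Theorems 3.4 and 3.6, since $54K^{3/2}\le e^{3\iota}$ and $\sqrt{TS\iota}\ge S\iota$.

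For (b), we extend the computed trajectory in phases. Every sweep also updates all earlier entries, so their errors keep shrinking as later steps amplify them.

*The algorithm.* Set $\eta=\frac16\sqrt{S\iota/T}$ and $b=\lfloor K/(2S)\rfloor+1$. Start with $J=0$ and $x_0=z_0=\theta$. While $J<K$, perform the following phase.

1. Put $o=z_J$ and $J_1=\min\{J+b,K\}$. Let $\Pi$ be the projection onto the ball of radius $3r/4$ about $o$. For $J\le k<J_1$, define
$$F_k(y)=\alpha\nabla\ell(\Pi y)+\alpha\nabla^2\ell(o)(y-\Pi y)-\xi_k.$$
2. Set $x_k=z_k=o$ for $J\le k\le J_1$. Perform $\lceil35\iota/\eta\rceil$ sweeps on the indices $0,\dots,J_1$.
3. Let $J'$ be the first $k\in(J,J_1]$ with $\|z_k-o\|>r/2$, or $J_1$ if there is none. Keep the maps $F_k$ with $k<J'$, and replace $J$ by $J'$.

Each evaluation of $F_k$ uses two simultaneous queries. The map $x\mapsto\nabla\ell(x)-\nabla^2\ell(o)x$ is $\min\{3\rho r/4,2H\}$-Lipschitz on the ball, and $\Pi$ is nonexpansive. Hence (4) holds with $\mathbf A_k$ the positive part of $\alpha\nabla^2\ell(o)$ and
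$$\mu_k=\alpha\max\{0,-\lambda_{\min}(\nabla^2\ell(o))\}+\alpha\min\{3\rho r/4,2H\}\le3\beta.$$

*The invariant.* We claim that between phases $\phi_{k+1}=\phi_k-F_k(\phi_k)$ for all $k<J$, and that $V_J\le(r/8)^2$, where $V_J$ is defined with $v_k=\phi_k$. This is true for $J=0$.

Assume it at the start of a phase, so that $\|o-\phi_J\|\le r/8$. Let $J_2$ be the first $k\in(J,J_1]$ with $\|\phi_k-o\|>3r/4$, or $J_1$ if there is none. The true trajectory obeys the maps $F_k$ for all $k<J_2$.

The block $\{J,\dots,J_2-1\}$ is calm, and $\mu_k\le\nu_J+S/K$ on it. Since $bS/K\le3/2$, Lemma B.1(ii) gives
$$\kappa_J+\dots+\kappa_{J_2-1}\le5(4\iota+3/2)+\iota/2\le28\iota.$$
By Lemma B.1(i), the newly initialized entries have error at most $4Sr$. Using (8), $S\le K$ and $\eta^{-2}\le36K$, we obtain, before the sweeps,
$$V_{J_2}\le3000K^4e^{28\iota}r^2\le e^{35\iota}(r/8)^2.$$

By causality, Proposition 3.1 applies to the prefix ending at $J_2$. After the sweeps, $V_{J_2}\le(r/8)^2$. If $\phi_{J_2}$ lies outside the ball, then $\|z_{J_2}-o\|>5r/8$. Otherwise $J_2=J_1$. In both cases $J'\le J_2$, which restores the invariant.

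*The depth.* Each phase advances $b$ steps, reaches $K$, or has $\|\phi_{J'}-\phi_J\|>r/4$. There are therefore at most $2S+1+12S$ phases. Together they use $O(S\iota/\eta)=O(\sqrt{TS\iota})$ sweeps. Another $\lceil60S\iota/\eta\rceil$ sweeps give points $\hat\phi_k=z_k$ with
$$\|\hat\phi_k-\phi_k\|\le re^{-30S\iota}\le\sigma e^{-29S\iota}.$$

*The backward pass.* Run Algorithm 1 at these points, with $\hat g=\nabla\ell^{\rm val}(\hat\phi_K)$. The changes in the factors of (2) have total norm at most $Se^{-30S\iota}\le1$. Thus $E$ increases by at most one, and the matrix product changes by at most $2Se^{E-30S\iota}\le e^{-4S\iota}$.

Replacing $g$ by $\hat g$ contributes at most $e^{E+1-29S\iota}H_{\rm val}\sigma\le e^{-3S\iota}H_{\rm val}\sigma$. By Theorem 3.4, $O(\sqrt{TS\iota})$ sweeps make the remaining error at most $e^{-3S\iota}\|\hat g\|$. Adding the three errors proves (b). ∎

## Appendix C: Lower bounds

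Symbols introduced in this appendix are local to it. Section C.1 proves a linear analogue of pointer chasing (Nisan & Wigderson, 1993), and Section C.2 realizes it inside GD. Combining a quadratic chain with nonconvex terms follows the stationarity lower bounds (Carmon et al., 2021; Zhou, 2026). Norm-preserving random maps that stretch tangent vectors are familiar from random networks (Poole et al., 2016).

We use two standard facts.

- **Concentration.** If $u$ is uniform on the unit sphere of $\mathbb R^p$ and $\varphi$ is 1-Lipschitz, then $\|\varphi(u)-\mathbb E\varphi(u)\|_{L^q}\le C\sqrt{q/p}$ for $q\ge2$ (Vershynin, 2018, Theorem 5.1.4).
- **Conditioning.** Independent Haar orthogonal matrices remain independent given the answers to adaptive products with them and their transposes. After at most $Q$ products, each matrix is known on a subspace of dimension at most $Q$. It is a Haar isometry between the orthogonal complements of that subspace and of its image. This follows, one query at a time, from invariance of Haar measure.

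### C.1 Products of hidden rotations

Split $\mathbb R^{p+2}$ into a *head* $\mathbb R^2$ and a *tail* $\mathbb R^p$, and index matrix blocks accordingly. Fix a constant $C_0\ge2$, on which the constants of this subsection may depend. Let $\mathbf B_1,\dots,\mathbf B_N$ be known matrices. Each is either the identity, in which case $\lambda_i=1$, or satisfies
$$\|\mathbf B_i\|\le C_0,\qquad\|\mathbf B_i^{11}\|\le1.1,\qquad\lambda_i:=\|\mathbf B_i^{22}\|_F/\sqrt p\ge1.3.\tag{9}$$

Let $\mathbf V_1,\dots,\mathbf V_N$ be independent Haar matrices in $O(p)$. Let $g_0$ be an independent random unit vector, with mean zero and covariance at most $\mathbf I/p$. Define
$$\mathbf M_i=\mathbf B_i\operatorname{diag}(\mathbf I_2,\mathbf V_i),\qquad g_i=\mathbf M_ig_{i-1},\qquad\Lambda_i=\lambda_1\cdots\lambda_i.$$

**Lemma C.1.** *An algorithm queries products with the $\mathbf V_i$ and $\mathbf V_i^\top$, at most $Q\ge1$ for each $i$ in total. It may use any number of rounds before seeing $g_0$, but fewer than $N$ afterwards. If $p\ge CQN^3$, then with probability at least $0.95$ its output $\hat g$ satisfies*
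$$\|\hat g-g_N\|\ge\tfrac12\Lambda_N,\qquad\|g_N\|\ge\tfrac34\Lambda_N,\qquad\|g_i\|\le2\Lambda_i\ \text{ for all }i.$$

*Proof.* **Growth.** Let $a_i,b_i$ be the norms of the head and tail of $g_i$. An identity step preserves both, and for it we set $X_i=0$. At any other step, $\mathbf V_i$ sends the tail to $b_{i-1}u$, where $u$ is a uniform unit vector independent of the earlier steps. Set
$$X_i=\|\mathbf B_i^{12}u\|+\big|\|\mathbf B_i^{22}u\|-\lambda_i\big|.$$
We have $\mathbb E\|\mathbf B_i^{12}u\|^2\le2C_0^2/p$ and $\mathbb E\|\mathbf B_i^{22}u\|^2=\lambda_i^2$. Concentration therefore gives $\|X_i\|_{L^q}\le C\sqrt{q/p}$. At such a step,
$$a_i\le1.1a_{i-1}+X_ib_{i-1},\qquad|b_i-\lambda_ib_{i-1}|\le C_0a_{i-1}+X_ib_{i-1}.$$

Put $Y_i^\pm=b_i\pm5C_0a_i$, so that $Y_i^-\le\|g_i\|\le Y_i^+$. Since $C_0+1.1\cdot5C_0=1.3\cdot5C_0$, at every step
$$Y_i^+\le(\lambda_i+CX_i)Y_{i-1}^+,\qquad Y_i^-\ge\lambda_iY_{i-1}^--CX_iY_{i-1}^+.\tag{10}$$
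Moreover $\mathbb E[a_0+\sum_iX_i]\le CN/\sqrt p$. With probability at least $0.99$, this sum is below a sufficiently small constant. Dividing (10) by $\Lambda_i$ and iterating then gives $Y_i^+\le2\Lambda_i$ and $Y_N^-\ge\frac34\Lambda_N$. This proves the last two claims.

**Moments.** Write $\mathbf M_{l:i}=\mathbf M_l\cdots\mathbf M_i$, with empty products equal to $\mathbf I$. Take $q=2\lfloor p/N^2\rfloor$. The first inequality of (10) applies from any starting index and any fixed unit vector $v$. By independence,
$$\big(\mathbb E\|\mathbf M_{l:i}v\|^q\big)^{1/q}\le C\big(1+C\sqrt{q/p}\big)^N\Lambda_l/\Lambda_{i-1}\le C\Lambda_l/\Lambda_{i-1}.$$
For a fixed matrix $\mathbf M$ and a uniform unit vector $v$,
$$\mathbb E_v\|\mathbf Mv\|^q\ge\|\mathbf M\|^q\,\mathbb E|v_1|^q=\|\mathbf M\|^q\prod_{j=0}^{q/2-1}\frac{2j+1}{p+2+2j}\ge\|\mathbf M\|^q(cq/p)^{q/2}.$$
It follows that
$$\mathbb E\|g_i\|^2\le C\Lambda_i^2,\qquad\mathbb E\|\mathbf M_{l:i}\|^2\le CN^2(\Lambda_l/\Lambda_{i-1})^2.\tag{11}$$

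**One rotation per round.** Fix the algorithm's random seed, and let it use exactly $N-1$ rounds after seeing $g_0$. Let $\mathcal F_{-1}$ contain the preliminary answers, and obtain $\mathcal F_0$ by adding $g_0$. For $1\le i<N$, obtain $\mathcal F_i$ by adding the answers of round $i$ and the whole matrix $\mathbf V_i$. Then $g_i$ is $\mathcal F_i$-measurable.

For $0\le i<N$, the matrix $\bar{\mathbf M}_{i+1}=\mathbb E[\mathbf M_{i+1}\mid\mathcal F_i]$ has rank at most $Q+2$ and norm at most $C_0$. Define
$$\mathbf Z_i=\mathbf M_{N:i+2}\bar{\mathbf M}_{i+1},\qquad\Phi_i=\mathbb E\|\mathbf Z_ig_i\|^2,\qquad\Phi_{-1}=0.$$
Split $g_i=\bar g_i+f_i$, where $\bar g_i=\mathbb E[g_i\mid\mathcal F_{i-1}]$. Thus $\bar g_0=0$, and $\bar g_i=\bar{\mathbf M}_ig_{i-1}$ for $i\ge1$. Given $\mathcal F_{i-1}$, the vector $f_i$ is centered and has covariance at most $C\|g_{i-1}\|^2\mathbf I/p$, where we read $\|g_{-1}\|=1$.

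Given $\mathcal F_{i-1}$, the queries of round $i$ are fixed. Hence $\mathbf Z_i$ depends only on $\mathbf V_{i+1},\dots,\mathbf V_N$, whereas $f_i$ depends only on $\mathbf V_i$ (on $g_0$ if $i=0$). They are conditionally independent, so
$$\Phi_i=\mathbb E\|\mathbf Z_i\bar g_i\|^2+\mathbb E\|\mathbf Z_if_i\|^2.$$
Apply Jensen's inequality conditionally on $\mathcal F_i$ and $\mathbf V_{i+2},\dots,\mathbf V_N$. It bounds the first term by $\mathbb E\|\mathbf M_{N:i+1}\bar g_i\|^2=\Phi_{i-1}$. By the rank bound, the second term is at most
$$\frac Cp\,\mathbb E\big[\|g_{i-1}\|^2\|\mathbf Z_i\|_F^2\big]\le\frac{CQ}p\,\mathbb E\big[\|g_{i-1}\|^2\|\mathbf M_{N:i+2}\|^2\big]\le\frac{CQN^2}p\Lambda_N^2.$$
The last step uses (11) and the unconditional independence of the two factors. Summing over $i$ gives
$$\mathbb E\|\bar g_N\|^2=\Phi_{N-1}\le CQN^3\Lambda_N^2/p.$$

Let $u$ be an $\mathcal F_{N-1}$-measurable unit vector whose span contains $\hat g-\bar g_N$. Then $\mathbb E\langle f_N,u\rangle^2\le C\Lambda_N^2/p$, and
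$$\|\hat g-g_N\|\ge\|f_N\|-|\langle f_N,u\rangle|\ge\|g_N\|-\|\bar g_N\|-|\langle f_N,u\rangle|.$$
By Markov's inequality, the last two terms total at most $\Lambda_N/4$ with probability at least $0.99$. ∎

### C.2 Proof of Theorem 4.1

We choose three universal constants in order: a large gain $\Gamma$, a large clock scale $W$, and a small $c_1$. The notation $O_\Gamma(\cdot)$ permits dependence on $\Gamma$ only. Put
$$n=\lfloor c_1S_*\rfloor,\qquad h=3n/K\le3c_1.$$
The integer $m\ge1$ will satisfy $400hm^2\le1$. The block dimension $D$ is fixed in Step 5.

**Step 1: the function.** The variable $w$ consists of a scalar $s$ and, for $j=1,\dots,n$, *registers* $x_j,y_j\in\mathbb R^D$ and $z_j=(z_{j,0},\dots,z_{j,m})\in(\mathbb R^D)^{m+1}$. Write $t=s/W$ for the clock. Fix smooth functions as follows.

- $\chi$ has integral one, is positive on $(1/4,3/4)$, and vanishes elsewhere.
- $\zeta$ equals one on $(-\infty,1]$ and zero on $[2,\infty)$.
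- $\varpi$ is supported in $[1/8,8]$, and $\varpi(u)=1/u$ on $[1/4,4]$.
- $\psi\ge0$ has bounded second and third derivatives, and $\psi(u)=1-u$ for $u\le0$.

Let $\mathbf U_{j,i}\in O(D)$ be independent Haar matrices. With $\omega_0=\omega_m=m^{-1/2}$ and all other $\omega_i=1$, define
$$q_j(z_j)=50m^2\sum_{i=1}^m\|\omega_iz_{j,i}-\omega_{i-1}\mathbf U_{j,i}z_{j,i-1}\|^2.$$

Let $\mathsf Z_j:\mathbb R^D\times\mathbb R^D\to\mathbb R^D$ be bilinear maps with independent $\mathcal N(0,1/D)$ coefficients. Put $\Psi_j(u)=\varpi(\|u\|^2)\mathsf Z_j(u,u)$. A union bound over three $1/6$-nets of the sphere shows that all the $\mathsf Z_j$ have norm at most $C$, except with probability $ne^{-D}$. On the exceptional event we take the training loss to be zero and count a failure. Otherwise the $\Psi_j$ and their first three derivatives are bounded by a universal constant.

Define *transport gates* and *folding gates* by
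$$
\begin{aligned}
G_{2j-1}&=-a\big(\langle x_j,z_{j,0}\rangle+\langle z_{j,m},y_j\rangle\big)\,\zeta\big(\|(x_j,z_j,y_j)\|^2/R^2\big),&&j\le n,\\
G_{2j}&=-\langle x_{j+1},\Psi_j(y_j/\Gamma)\rangle\,\zeta\big(\|x_{j+1}\|^2/R^2\big),&&j<n,
\end{aligned}
$$
and set
$$f(w)=W^2\psi(t-4n)+\sum_{j=1}^nq_j(z_j)+\sum_{i=1}^{2n-1}\chi(t-i+1)\,G_i.$$
At the starting point $w_0$, the register $x_1$ is a fixed unit vector and everything else is zero.

To choose $a$, let $q$ be the scalar version of $q_j$, with $D=1$ and all rotations equal to one. Its Hessian $\mathbf A$ has nonpositive off-diagonal entries and norm at most $400m^2$. Thus $\mathbf I-h\mathbf A$ is positive semidefinite and entrywise nonnegative.

The kernel of $\mathbf A$ is spanned by the unit vector $\pi\propto(1/\omega_i)_i$, and $\pi_0\pi_m\ge1/3$. With $u_i=\omega_iz_i$,
$$\operatorname{dist}(z,\ker\mathbf A)^2\le\sum_{i=1}^m\frac{(u_i-u_0)^2}{\omega_i^2}\le2m^2\sum_{i=1}^m(u_i-u_{i-1})^2.$$
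So the other eigenvalues are at least $50$, and
$$[(\mathbf I-h\mathbf A)^l]_{m0}\ge\tfrac13-e^{-50hl}.$$

Start from $(x,z,y)=(1,0,0)$, and for $l=0,1,\dots$ take a gradient step of size $h$ on $q(z)-a\chi(lh)(xz_0+z_my)$. The final value of $y$ is a polynomial in $a$ with nonnegative coefficients and no constant term. Its quadratic coefficient is
$$h^2\sum_{l<l'}\chi(lh)\chi(l'h)\,[(\mathbf I-h\mathbf A)^{l'-l-1}]_{m0}\ge c,$$
as the terms with $lh\in[0.3,0.4]$ and $l'h\in[0.6,0.7]$ show. We can therefore choose $0<a\le C\sqrt\Gamma$ so that the final value is exactly $\Gamma$. Choose $R$, depending only on $\Gamma$, larger than $3e^{2a}$ and $3\sup\|\Psi_j\|$.

**Step 2: scaling.** The gates and their first three derivatives are $O_\Gamma(1)$, and at most one gate is switched on at any point. Hence there is a constant $C_1\ge400$, depending only on $\Gamma$ and $W$, such that
$$\|\nabla^2f\|\le C_1m^2,\qquad\|\nabla^3f\|\le C_1,\qquad f(w_0)-\inf f\le C_1n.$$
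Take
$$m=\Big\lfloor\sqrt{\tfrac{T}{3C_1n}}\Big\rfloor,\qquad r_0=\frac1n\sqrt{\tfrac{\alpha K\Delta}{3C_1}},\qquad\ell(\phi)=\frac h\alpha r_0^2f(\phi/r_0),\qquad\theta=r_0w_0.$$
Then $\|\nabla^2\ell\|\le H$, $\ell(\theta)-\inf\ell\le\Delta$, and $400hm^2\le\alpha H\le1$. The Hessian has Lipschitz constant at most $(3C_1)^{3/2}(n/S)^2\rho$. For small $c_1$ this is at most $\rho$, and $m\ge1$. Since $S_*\ge C$, we may assume that $n$ is large, and
$$N:=nm\ge c\sqrt{TS_*}.$$

Let $\ell^{\rm val}(\phi)=\langle g,\phi\rangle$, where $g$ is an independent uniform unit vector in the register $y_n$.

In the variables $w_k=\phi_k/r_0$, recursion (1) becomes $w_{k+1}=w_k-h\nabla f(w_k)+\xi_k/r_0$. By Markov's inequality and the bound on $\sigma$, with probability at least $0.99$,
$$\textstyle\sum_k\|\xi_k\|/r_0\le h.\tag{12}$$

**Step 3: the dynamics.** Assume (12) and the bounds on the $\mathsf Z_j$. Put $\varepsilon=h+1/W$. As long as $t\le4n$, each step advances the clock by $h(1+O_\Gamma(\varepsilon))$. For small $\varepsilon$, the clock is therefore increasing and ends in $[2n,4n]$.

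Let $k_i$ be the first time at which $t\ge i$. *Phase $i$* consists of the steps $k_{i-1}\le k<k_i$. It has between $3/(4h)$ and $2/h$ steps, and only the gate $G_i$ acts in it. At its $l$-th step, the multiplier of that gate is $\chi(lh)+O_\Gamma(\varepsilon)$.

Call $x_j$ the input of phase $2j-1$, and $y_j$ the input of phase $2j$. The other registers of the gate have received only noise, so they have norm at most $h$ when the phase begins. Define the *ideal phase* by keeping the input, setting those other registers to zero, removing the noise, and using the multiplier $\chi(lh)$.

The steps generated by the $q_j$ are linear contractions, identical in both phases. So the distance $e_l$ between the actual and ideal registers satisfies $e_0\le h$ and
$$e_{l+1}\le(1+O_\Gamma(h))e_l+O_\Gamma(h\varepsilon)+\|\xi_{k_{i-1}+l}\|/r_0.$$
Thus $e_l=O_\Gamma(\varepsilon)$ throughout the phase.

Extend the ideal Jacobians by the identity on $s$. Every derivative of a gate term with respect to $s$ carries a factor $1/W$. The actual and ideal one-step Jacobians therefore differ by $O_\Gamma(h\varepsilon)$, and both have norm at most $1+O_\Gamma(h)$. Their products over the phase have norm $O_\Gamma(1)$ and differ by $O_\Gamma(\varepsilon)$.

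For inputs with $\|x_j\|\le2$, the choice of $R$ makes the cutoff inactive in the ideal transport phase. It is also inactive in the ideal folding phase. Put $\mathbf O_{j,i}=\mathbf U_{j,i}\cdots\mathbf U_{j,1}$ and $\mathbf O_j=\mathbf O_{j,m}$. In the coordinates
$$\hat z_{j,i}=\mathbf O_{j,i}^\top z_{j,i},\qquad\hat y_j=\mathbf O_j^\top y_j,\tag{13}$$
ideal transport consists of $D$ copies of the scalar recursion of Step 1. It produces $\hat y_j=\Gamma x_j$.

With $u=y_j/\Gamma$ and $x=x_{j+1}$, ideal folding reads
$$x^+=x+h\chi(lh)\Psi_j(u),\qquad u^+=u+h\chi(lh)\Gamma^{-2}\Psi_j'(u)^\top x.$$
Let $u_j$ be the initial value of $u$. Here $x$ stays bounded by a universal constant, so $u=u_j+O(\Gamma^{-2})$. Differentiating the recursion likewise gives $\partial u/\partial u_j=\mathbf I+O(\Gamma^{-2})$. The output and its derivative in $u_j$ are thus $\Psi_j(u_j)$ and $\Psi_j'(u_j)$, up to errors $O(\Gamma^{-2}+h)$.

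The trajectory up to time $k_{2j-1}$ does not involve $\mathsf Z_j$. So $e=u_j/\|u_j\|$ is independent of $\mathsf Z_j$. The vector $\mathsf Z_j(e,e)$ has independent $\mathcal N(0,1/D)$ entries. On $e^\perp$, the matrix of $\mathsf Z_j(e,\cdot)+\mathsf Z_j(\cdot,e)$ has independent $\mathcal N(0,2/D)$ entries. By Chebyshev's inequality, except with probability $O(n/D)$, for all $j<n$,
$$\big|\|\mathsf Z_j(e,e)\|-1\big|\le0.005,\qquad\big\|(\mathsf Z_j(e,\cdot)+\mathsf Z_j(\cdot,e))|_{e^\perp}\big\|_F\ge1.4\sqrt{D-1}.\tag{14}$$

Near the unit sphere, $\Psi_j(u)=\mathsf Z_j(u,u)/\|u\|^2$. Take $\Gamma$ large and then $\varepsilon$ small. Induction on $j$ now shows that the inputs satisfy $|\|x_j\|-1|\le0.01$ and $|\|u_j\|-1|\le0.02$. Consequently,
$$\Psi_j'(u_j)u_j=0,\qquad\|\Psi_j'(u_j)\|_F\ge1.37\sqrt{D-1}.\tag{15}$$

Let $\mathbf J_{2j-1}$ be the block of the actual phase Jacobian from $(s,x_j)$ to $(s,\hat y_j)$. Let $\mathbf J_{2j}$ be the block from $(s,y_j)$ to $(s,x_{j+1})$. The comparisons above give
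$$\|\mathbf J_{2j-1}-\operatorname{diag}(1,\Gamma\mathbf I)\|\le0.01,\qquad\|\mathbf J_{2j+1}\mathbf J_{2j}-\operatorname{diag}(1,\Psi_j'(u_j))\|\le0.01.\tag{16}$$

**Step 4: conditioning.** Describe the run in *reduced coordinates*. Always use $\hat z_{j,i}$ from (13). Use $\hat y_j$ until time $k_{2j-1}$, and then switch to $y_j$.

Let $\hat\xi_k$ be the perturbation in the coordinates used at step $k$. This orthogonal change of coordinates is determined by the loss and the earlier perturbations. Hence the $\hat\xi_k$ are again independent Gaussian vectors, and are independent of the rotations and the $\mathsf Z_j$.

Condition on values of $(\hat\xi_k)$ and $(\mathsf Z_j)$ that satisfy (12) and the norm bounds. Since the clock increases, the reduced run depends on the rotations only through the $n$ switches $\hat y_j\mapsto\mathbf O_j\hat y_j$. Let $e_{j,0}$ be the direction of $\hat y_j$ at its switch (a fixed unit vector if $\hat y_j=0$), and put $e_{j,i}=\mathbf U_{j,i}e_{j,i-1}$.

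Reveal these vectors in lexicographic order of $(j,i)$. This makes one adaptive query to each rotation. Let $\mathcal G$ denote all the information conditioned on so far. It determines the reduced run, the matrices $\mathbf J_i$, and the event (14). Given $\mathcal G$, the rotations are independent and Haar subject to $\mathbf U_{j,i}e_{j,i-1}=e_{j,i}$. The vector $g$ remains independent of them.

For $D\ge Cn$, the norm bounds, (12) and (14) hold together with probability at least $0.98$. Fix such a value of $\mathcal G$.

**Step 5: reduction to Lemma C.1.** Consecutive gates share only the clock and the input of the later gate. Nonconsecutive gates share only the clock. With $\tilde{\mathbf O}_j=\operatorname{diag}(1,\mathbf O_j)$, the $(s,x_1)$ block of (2) therefore equals
$$\mathbf J_1^\top\,\tilde{\mathbf O}_1^\top(\mathbf J_3\mathbf J_2)^\top\,\tilde{\mathbf O}_2^\top\cdots(\mathbf J_{2n-1}\mathbf J_{2n-2})^\top\,\tilde{\mathbf O}_n^\top\,(0,g).\tag{17}$$

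Expand each $\mathbf O_j^\top$ into its $m$ factors. At position $(j,i)$, use an orthonormal basis whose head consists of the $s$ direction and $e_{j,i}$. Each factor then becomes $\operatorname{diag}(\mathbf I_2,\mathbf V)$, with independent Haar matrices $\mathbf V\in O(p)$ and $p=D-1$.

In the notation of Lemma C.1, expression (17) is $\mathbf J_1^\top g_N$, where $g_0=(0,g)$. The matrices $\mathbf B_m,\mathbf B_{2m},\dots,\mathbf B_{(n-1)m}$ are the $(\mathbf J_{2j+1}\mathbf J_{2j})^\top$, and all other $\mathbf B_i$ are identities.

These matrices satisfy (9). Their norms are universally bounded by (16). Since $e_{j,m}$ is the direction of $u_j$, (15) and (16) show that each head block is within $0.01$ of $\operatorname{diag}(1,0)$. Each tail block has Frobenius norm at least $1.37\sqrt p-C-0.01\sqrt p\ge1.3\sqrt p$.

An algorithm as in Lemma C.1 can simulate the estimator. Before seeing $g$, it undoes (13) and evaluates the gradients along the trajectory. This recovers all $\phi_k$ and $\xi_k$, using at most $(K+1)(m+3)$ products per rotation. The rotations enter $f$ only through the terms $\langle z_{j,i},\mathbf U_{j,i}z_{j,i-1}\rangle$. Each later query of the estimator thus needs at most two simultaneous products per rotation.

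Take $Q=(K+1)(m+3)+2PN$ and $p=\lceil CQN^3\rceil$. Since $N\le K$, the dimension $d=1+n(m+3)D$ is at most $(KP)^C$.

Suppose that the estimator has depth less than $N$. Apply Lemma C.1 with $\hat g$ equal to $(\mathbf J_1^\top)^{-1}$ times the $(s,x_1)$ block of its output. By (16), all singular values of $\mathbf J_1$ exceed $1/2$. With conditional probability at least $0.95$,
$$\|\nabla\mathcal L-\hat\nabla\mathcal L\|\ge\tfrac14\Lambda_N,\qquad\|\nabla\mathcal L\|\ge\tfrac38\Lambda_N\ge\tfrac38\,1.3^{\,n-1}\ge e^{cS_*}.$$

It remains to bound $\|\nabla\mathcal L\|$ from above. Backpropagation enters phase $2j-1$ with the vector $g_{(n-j)m}$ on $(s,y_j)$. It leaves components of norm $O_\Gamma(\|g_{(n-j)m}\|)$ on $x_j,z_j,y_j$ after passing that phase and the preceding folding phase, if any. All remaining steps act on those registers by contractions. On the event of Lemma C.1, therefore,
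$$\|\nabla\mathcal L\|\le C\sum_{j=0}^{n-1}\Lambda_{jm}\le C\Lambda_N,$$
since consecutive terms grow by a factor of at least $1.3$. This proves the relative error bound. The overall probability is at least $0.98\cdot0.95>0.9$. ∎

### C.3 Proof of Proposition 4.2

For $z=(z_0,\dots,z_N)\in(\mathbb R^p)^{N+1}$ and independent Haar matrices $\mathbf V_i$, let
$$f(z)=-\zeta(\|z\|^2)\sum_{i=1}^N\langle z_i,\mathbf V_iz_{i-1}\rangle.$$
This function and its first three derivatives are bounded by a universal constant $C_2\ge1$. Put $H'=T'/(\alpha K)$, $\gamma=H'/C_2$ and $r_0=H'/\rho$. Then $\ell(\phi)=\gamma r_0^2f(\phi/r_0)$ satisfies both assumptions at $\theta=0$, and unperturbed GD stays at zero.

Let $g$ be a uniform unit vector in the register $z_0$, and take $N=\lfloor\alpha\gamma K/2\rfloor$. Expanding (2) as a sum over walks on $\{0,\dots,N\}$ shows that its $z_N$ block is $\varkappa\,\mathbf V_N\cdots\mathbf V_1g$. Here $\varkappa$ is deterministic and all walks have nonnegative weight, so
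$$\varkappa\ge\binom KN(\alpha\gamma)^N\ge(\alpha\gamma K/N)^N\ge2^N.$$
Apply Lemma C.1 with zero head, all $\mathbf B_i=\mathbf I$, $Q=2PN$ and $p=\lceil CQN^3\rceil$. Every estimator of depth less than $N$ has error at least $2^{N-1}$ with probability at least $0.95$. Since $N\ge cT'$, the proposition follows. ∎
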